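\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\pieceMin}{\mathsf{PieceMin}}
\newcommand{\fragMin}{\mathsf{FragmentMin}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Time- and Message-Optimal Distributed MST\\ by Cutting the Tree Before Building It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pandurangan, Robinson, and Scquizzato
[STOC 2017] that, in the synchronous CONGEST model, a Las Vegas algorithm can compute the
minimum spanning tree (MST) of a connected network with $n$ nodes, $m$ edges, and diameter $D$
in $\tilde O(D+\sqrt n)$ rounds and with $\tilde O(m)$ messages, both with high probability.
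These bounds are optimal up to polylogarithmic factors when nodes do not initially know their
neighbors.

Earlier proofs restrict which MST fragments may merge. We run Bor\r{u}vka's algorithm with no
restriction, after marking each edge independently with probability about $1/(D+\sqrt n)$.
The marks cut the still unknown MST, and hence every fragment that will ever arise, into pieces
of small diameter. The few marked MST edges are handled by the root of a breadth-first search
tree. Beyond textbook flooding and convergecast, the only result we use without proof is leader
election. One additional lemma makes the algorithm deterministic.
\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed algorithm for the minimum spanning tree (MST) problem is judged by the number of
rounds it takes and the number of messages it sends. Let $n$, $m$, and $D$ be the number of nodes,
the number of edges, and the unweighted diameter of the network. Gallager, Humblet, and
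Spira~\cite{GHS} adapted Bor\r{u}vka's method~\cite{Boruvka} to obtain $O(n\log n)$ rounds and
$O(m+n\log n)$ messages. Garay, Kutten, and Peleg~\cite{GKP} and then Kutten and Peleg~\cite{KP}
brought the time down to $\tilde O(D+\sqrt n)$, at the price of $O(m+n^{3/2})$
messages.\footnote{The notations $\tilde O$ and $\tilde\Omega$, and the word ``optimal'', ignore
factors polylogarithmic in $n$. We write $\log$ for the logarithm in base $2$.}
In the worst case $\tilde\Omega(D+\sqrt n)$ rounds~\cite{PR,DasSarma} and $\Omega(m)$
messages~\cite{KPPRT} are necessary, even with randomization.

Pandurangan, Robinson, and Scquizzato~\cite{PRS} proved that a single algorithm can meet both lower
bounds. Their algorithm first grows fragments of the MST by the \textsf{Controlled-GHS} procedure
of~\cite{GKP,KP}, and then merges them with the help of a hierarchy of neighborhood covers.
Elkin~\cite{Elkin} showed that the covers become unnecessary if \textsf{Controlled-GHS} is run for
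longer, and his is the simplest earlier proof that we know. Another proof, due to Haeupler,
Hershkowitz, and Wajc~\cite{HHW}, goes through low-congestion shortcuts.

These proofs face a common obstacle. One step of Bor\r{u}vka's algorithm can join a long chain of
fragments, and communication along such a chain is slow. Each proof therefore breaks symmetry among
the fragments and lets only some of the merges happen. We show that this can be left out.

\subsection{Model and Definitions}\label{sec:model}

We work in the model of~\cite{PRS}, namely synchronous CONGEST with $KT_0$ initial
knowledge~\cite{Peleg}. The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes.
Each node $v$ has a unique identifier $\id(v)$, and each edge has a weight; both fit in $O(\log n)$
bits. At the start a node knows its identifier and the weights of its incident edges. It need not
know $n$, $m$, $D$, or the identifiers of its neighbors. All nodes start together. In a round, a node
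may compute locally and send an $O(\log n)$-bit message over each incident edge.

We take the weights to be distinct. This loses nothing, since neighbors can exchange identifiers
(one round, $2m$ messages) and use them to break ties. The MST is then unique, and we call it $T$.
Every node must halt knowing which of its incident edges lie in $T$. \emph{With high probability}
(w.h.p.) means with probability $1-O(n^{-c})$ for any fixed $c\ge1$; the constants in the complexity
bounds may depend on $c$.

\subsection{Our Results}\label{sec:results}

\paragraph{A Simpler Proof}
We prove the main theorem of~\cite{PRS} with explicit logarithmic factors (Theorem~\ref{thm:main}).
In the model above, our algorithm always outputs the MST, and w.h.p.\ it takes
$O((D+\sqrt n)\log^2 n)$ rounds and $O(m\log n+D\log^2 n)$ messages. The whole proof is in
Section~\ref{sec:algo}. The gain is in simplicity: as Table~\ref{table} shows, Elkin's time bound is
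better than ours by a logarithmic factor. We do not revisit the separate lower bound
construction of~\cite{PRS}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Rounds & Messages & Merges restricted by\\
\midrule
Pandurangan et al.~\cite{PRS} & $\tilde O(D+\sqrt n)$ & $\tilde O(m)$ & diameter tests, matchings\\
Elkin~\cite{Elkin} & $O((D+\sqrt n)\log n)$ & $O((m+n\log^*n)\log n)$ & diameter tests, matchings\\
Haeupler et al.~\cite{HHW} & $\tilde O(D+\sqrt n)$ & $\tilde O(m)$ & star joinings\\
Theorem~\ref{thm:main} & $O((D+\sqrt n)\log^2 n)$ & $O((m+D\log n)\log n)$ & nothing\\
Theorem~\ref{thm:det} & $O((D+\sqrt n)\log^2 n)$ & $O((m+n\log n)\log n)$ & nothing\\
\bottomrule
\end{tabular}
\caption{Time- and message-optimal MST algorithms. The bounds of~\cite{PRS} and of
Theorem~\ref{thm:main} hold w.h.p.; the others are achieved deterministically.}\label{table}
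\end{table}

\paragraph{A Deterministic Variant}
The simplification does not depend on randomness. In Section~\ref{sec:det} we replace the one random
step by a short deterministic routine, and obtain $O((D+\sqrt n)\log^2 n)$ rounds and
$O(m\log n+n\log^2 n)$ messages in the same model.

\subsection{Other Related Work}\label{sec:related}

\paragraph{Sources of the Ingredients}
Ghaffari and Parter~\cite{GP} choose random edges to decompose an MST that has already been computed.
Dory~\cite{Dory} observed that the fragments of the Kutten--Peleg algorithm can take the place of those
random edges. We make the opposite substitution, and use it to compute the MST itself. The
principle that a random sample hits long paths is older; see Ullman and Yannakakis~\cite{UY}.

Treating Bor\r{u}vka's algorithm as a sequence of aggregations over fragments is the viewpoint
of~\cite{GH,HHW}. The pattern of aggregating inside small subtrees, and combining the results over a
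breadth-first search (BFS) tree, appears in~\cite{PRS,Elkin,HHW}. In the randomized algorithm
of~\cite{HHW}, the subtrees of a large fragment are grown around sampled nodes. The use of subtrees
of diameter about $\max\{D,\sqrt n\}$ to save messages is due to Elkin~\cite{Elkin}.
Lemmas~\ref{lem:piece}, \ref{lem:query}, and~\ref{lem:boruvka} are textbook
facts~\cite{Tel,Peleg}, proved here for completeness. Section~\ref{sec:det} uses the ruling set
construction of Awerbuch, Goldberg, Luby, and Plotkin~\cite{AGLP}. What is new, to our knowledge, is
the observation that one marking made in advance serves all fragments at all times, so that merging
needs no control and fragments need no leaders.

\paragraph{Other Settings}
Elkin and Goldenfeld~\cite{EG} recently achieved optimal time and message complexity with
polylogarithmic memory per node. Their algorithm also begins with controlled merging. We make no
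attempt to save memory. When nodes know their neighbors' identifiers (the $KT_1$ model), $o(m)$
messages can suffice~\cite{KKT}; see Izumi, Kitamura, and Masuzawa~\cite{IKM} for recent
trade-offs in that model.

\section{High-Level Overview of the Algorithm}\label{sec:overview}

Bor\r{u}vka's algorithm grows a forest $F\subseteq T$, whose trees are called \emph{fragments}. In each
of $\lceil\log n\rceil$ iterations, every fragment adds its lightest outgoing edge to $F$. To run it in
a network, it is enough to be able to compute a minimum over every fragment.

\subsection{The Earlier Approach: Controlling the Merges}

Let $k$ be about $D+\sqrt n$. Elkin's algorithm~\cite{Elkin} has two stages. The first builds $O(n/k)$
fragments of diameter $O(k)$. In its $i$-th iteration only fragments of diameter at most $2^i$ choose
an edge. The Cole--Vishkin coloring algorithm~\cite{CV} is simulated on the resulting graph of
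fragments, the coloring is turned into a maximal matching, and the matching determines the merges. One
induction bounds the diameters of the fragments from above, and another bounds their sizes from below.
The second stage implements Bor\r{u}vka's algorithm again, in a different way: the root of a BFS tree
performs the merges and informs the fragment leaders by interval routing.

\subsection{Our Approach: Cutting the Tree in Advance}

Although no node knows $T$, it is a fixed tree, so it has fewer than $n$ edges and fewer than $n^2$ paths.
Mark every edge of $G$ with probability $1/k$. Then w.h.p.\ $T$ has $O(n/k+\log n)$ marked edges, and
deleting them leaves trees of diameter $O(k\log n)$. Both properties pass to every subforest of
$T$, so they hold for $F$ however the fragments merge.

To compute a minimum over a fragment, we first compute it over each of the pieces into which the marks cut
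the fragment. Each marked edge of $F$ then reports the minima on its two sides to the BFS root. These
values double as names for the pieces, so the root sees which pieces belong together and can reply with
the minimum of the whole fragment. A report travels at most $D$ hops, so all reports together cost
$\tilde O(n)$ messages. A fragment without marked edges never contacts the root.

The result is a single loop of identical iterations. The first stage above, with its coloring, matching,
and two inductions, is replaced by one coin toss per edge and by Lemma~\ref{lem:marks}.

\section{Description and Analysis of the Algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} is the complete algorithm. It calls a procedure $\fragMin(x)$, in which every
node $v$ supplies a value $x(v)$, no two of them equal, and learns the least value supplied in its
fragment. Pairs are compared lexicographically. Every node always knows which of its incident edges are
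in $F$ and which are marked.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Build a BFS tree $B$ of $G$, with root $r$ and height $h$. Let $k=h+\lceil\sqrt n\,\rceil$ and
$F=\emptyset$.\label{line:bfs}
\STATE Mark each edge of $G$ independently with probability $1/k$.\label{line:mark}
\FOR{$\lceil\log n\rceil$ iterations}
\STATE Compute $\ell=\fragMin(\id)$. Every node $v$ sends its label $\ell(v)$ to all its
neighbors.\label{line:label}
\STATE Every node $v$ lets $a(v)$ be the least weight of an edge $uv$ with $\ell(u)\ne\ell(v)$, or
$\infty$ if there is no such edge, and sets $x(v)=(a(v),\id(v))$.
\STATE Run $\fragMin(x)$. Every node $v$ that gets back its own pair, and has $a(v)<\infty$, adds its
edge of weight $a(v)$ to $F$ and tells the other endpoint.\label{line:add}
\ENDFOR
\end{algorithmic}
\caption{Bor\r{u}vka's algorithm with marked edges. The output is $F$.}\label{alg:main}
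\end{algorithm}

\begin{definition}\label{def:pieces}
Let $F\subseteq E$ be a forest. Its \emph{fragments} are the connected components of $(V,F)$. Its
\emph{pieces} are the components that remain when the marked edges are deleted from $(V,F)$. We write $d(F)$
for the largest diameter of a piece, measured inside the piece, and $q(F)$ for the number of marked edges in
$F$.
\end{definition}

\subsection{Setup and Synchronization}\label{sec:setup}

Like~\cite{PRS,HHW}, we obtain the root $r$ from a leader election algorithm of Kutten et al.

\begin{theorem}[\cite{KPPRT}]\label{thm:leader}
In the model of Section~\ref{sec:model}, a leader can be elected deterministically in $O(D\log n)$ rounds
with $O(m\log n)$ messages.
\end{theorem}

The leader $r$ builds $B$ by flooding. After a convergecast and a broadcast on $B$, every node knows $n$,
$h$, and its own depth. In Line~\ref{line:mark}, the endpoint with the smaller identifier tosses the coin and
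tells the other endpoint. All this takes a further $O(D)$ rounds and $O(m)$ messages. Since $1\le h\le D$,
\begin{equation}\label{eq:k}
h\le k,\qquad n/k\le k,\qquad k=O(D+\sqrt n).
\end{equation}

Consecutive steps of the algorithm and of its procedures are separated by a \emph{barrier}. A node notifies
its parent in $B$ once it has finished the step and has been notified by all its children. When this happens
at $r$, the root broadcasts a signal, and a node of depth $j$ begins the next step $h-j$ rounds after
receiving it. Thus all nodes begin each step in the same round, without needing to know how long a step
lasts. A barrier costs $O(h)$ extra rounds and $O(n)$ messages. (A barrier message that needs the same edge as
another message is appended to it.)

\subsection{Minima over Pieces: Procedure $\pieceMin$}\label{sec:piece}

In $\pieceMin(x)$ every node $v$ holds an $O(\log n)$-bit value $x(v)$, and only the edges of the pieces are
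used. For each neighbor $u$ in its piece, $v$ waits until it has heard from all its \emph{other} neighbors in
the piece. It then sends $u$ the minimum of $x(v)$ and the values those neighbors sent. In particular, leaves send
at once. When $v$ has heard from all its neighbors in the piece, it outputs the minimum of $x(v)$ and all values
received.

\begin{lemma}\label{lem:piece}
Procedure $\pieceMin(x)$ gives every node the minimum of $x$ over its piece, within $d(F)$ rounds and with fewer
than $2n$ messages.
\end{lemma}

\begin{proof}
For an edge $vu$ of a piece, let $S$ be the set of nodes of the piece on $v$'s side of that edge. By induction
on $|S|$, the message from $v$ to $u$ equals $\min_{s\in S}x(s)$ and is sent in round
$\max_{s\in S}\dist(s,u)\le d(F)$, where distances are taken in the piece. For fixed $u$, these sets $S$ cover
the piece except for $u$ itself, so the output of $u$ is correct. Each edge of a piece carries two messages.
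\end{proof}

\subsection{Querying the Root}\label{sec:query}

\begin{lemma}\label{lem:query}
Suppose the nodes hold $s$ distinct requests in total, each of $O(\log n)$ bits. In $O(h+s)$ rounds and with
$O(n+hs)$ messages, $r$ can collect all the requests and then return an $O(\log n)$-bit answer to the sender of
each.
\end{lemma}

\begin{proof}
A convergecast and a broadcast on $B$ make $s$ known to all. Then, for $h+s$ rounds, every node other than $r$ that
holds requests passes its smallest one to its parent. We claim that after $t$ rounds the $j$-th smallest of the $s$
requests is at $r$ or at depth at most $h+j-1-t$. This holds for $t=0$. In the step from $t$ to $t+1$, the only case
to check is that the request is not at $r$ and has depth exactly $h+j-1-t$. By induction all smaller requests are then
strictly closer to $r$, so this one is the smallest at its node and moves up.

Hence all requests are at $r$ after $h+s$ rounds. The answers return by the same schedule, played backwards in time.
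Each request and each answer crosses at most $h$ edges.
\end{proof}

\subsection{Minima over Fragments: Procedure $\fragMin$}\label{sec:frag}

Procedure $\fragMin(x)$ has four steps.
\begin{enumerate}
\item Compute $y=\pieceMin(x)$.
\item The endpoints of each marked edge $uv\in F$ exchange their values of $y$. Node $u$ creates the request
$(y(u),y(v))$, and node $v$ creates the request $(y(v),y(u))$.
\item The root collects the requests and reads them as the edges of a graph $H$ whose vertices are values. It answers
each request with the least vertex in the component of $H$ that contains that edge.
\item Every node $v$ lets $z(v)$ be any answer it received, or $y(v)$ if it created no request. The output is
$\pieceMin(z)$.
\end{enumerate}

\begin{lemma}\label{lem:frag}
Let $F$ be any forest in $G$, let any set of edges be marked, and let the $x(v)$ be distinct $O(\log n)$-bit values. Then
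$\fragMin(x)$ gives every node the minimum of $x$ over its fragment. It takes $O(h+d(F)+q(F))$ rounds and
$O(n+h\,q(F))$ messages.
\end{lemma}

\begin{proof}
The pieces are disjoint and the inputs are distinct, so different pieces have different values of $y$. Call this value the
\emph{name} of the piece. As $F$ has no cycle, each marked edge of $F$ joins two different pieces, and no two such edges join
the same pair. So there are $2q(F)$ distinct requests, and the costs follow from Lemmas~\ref{lem:piece}
and~\ref{lem:query} and the cost of $O(1)$ barriers.

Consider a fragment, and let $\mu$ be its minimum input. If the fragment has no marked edge, then it is a single piece, on
which $z=y=\mu$. Otherwise every one of its pieces contains an endpoint of a marked edge of $F$, and the names of its pieces
form exactly one component of $H$. The least of these names is $\mu$. In both cases $z\ge\mu$ throughout the fragment, with
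equality at some node of every piece. So Step~4 outputs $\mu$ at every node of the fragment.
\end{proof}

\subsection{Putting the Lemmas Together}\label{sec:together}

We first show that the marks have no effect on the output.

\begin{lemma}\label{lem:boruvka}
Whichever edges are marked, Algorithm~\ref{alg:main} keeps $F\subseteq T$ and ends with $F=T$.
\end{lemma}

\begin{proof}
Suppose $F\subseteq T$ at the start of an iteration. By Lemma~\ref{lem:frag}, two nodes get the same label in
Line~\ref{line:label} exactly when they lie in the same fragment. By the same lemma, Line~\ref{line:add} adds precisely the
lightest outgoing edge $e$ of each fragment that has an outgoing edge. If $e$ were not in $T$, the cycle in $T+e$ would contain a
second, heavier edge leaving that fragment, and exchanging it for $e$ would give a spanning tree lighter than $T$. So
$F\subseteq T$ is preserved. While there are at least two fragments, each has an outgoing edge, and so an iteration at least
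halves their number. After $\lceil\log n\rceil$ iterations one fragment remains.
\end{proof}

The next lemma is the only probabilistic step. It concerns the fixed tree $T$, and not the execution of the algorithm.

\begin{lemma}\label{lem:marks}
Let $c\ge1$, $L=\lceil(c+2)k\ln n\rceil$, and $Q=2n/k+c\log n$. With probability at least $1-2n^{-c}$, both $d(T)<L$ and
$q(T)<Q$.
\end{lemma}

\begin{proof}
A path in $T$ is determined by its endpoints, so $T$ has at most $n^2$ paths with exactly $L$ edges. Each of them avoids all marks
with probability $(1-1/k)^L\le n^{-c-2}$. Hence $\Pr[d(T)\ge L]\le n^{-c}$. Next,
$\mathbb{E}[2^{q(T)}]=(1+1/k)^{n-1}\le e^{n/k}\le 2^{2n/k}$, so Markov's inequality gives
$\Pr[q(T)\ge Q]\le 2^{2n/k-Q}=n^{-c}$.
\end{proof}

\begin{theorem}\label{thm:main}
In the synchronous CONGEST model with $KT_0$ initial knowledge, on every connected network with $n$ nodes, $m$ edges, and diameter
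$D$, Algorithm~\ref{alg:main} always halts and outputs the MST. With high probability it takes
$O((D+\sqrt n)\log^2 n)=\tilde O(D+\sqrt n)$ rounds and sends $O(m\log n+D\log^2 n)=\tilde O(m)$ messages.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:frag} and~\ref{lem:boruvka}, the algorithm halts with $F=T$ for every outcome of the coins. At all times
$F\subseteq T$, so every piece of $F$ is a subtree of a piece of $T$, and
\[
d(F)\le d(T),\qquad q(F)\le q(T).
\]
Assume the event of Lemma~\ref{lem:marks}. An iteration consists of two calls to $\fragMin$, two rounds of messages between
neighbors, and $O(1)$ barriers. By Lemma~\ref{lem:frag} and~\eqref{eq:k}, it uses
\[
O(h+L+Q)=O(k\log n)\ \text{rounds}\qquad\text{and}\qquad O(m+n+hQ)=O(m+D\log n)\ \text{messages},
\]
where we used $hn/k\le n\le m+1$. Multiplying by $\lceil\log n\rceil$ and adding the setup cost from Section~\ref{sec:setup} gives
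the stated bounds. The message bound is $\tilde O(m)$ because $D\le m$.
\end{proof}

\section{A Deterministic Variant}\label{sec:det}

This section is not needed for Theorem~\ref{thm:main}. Since Lemma~\ref{lem:frag} holds for any marking, we may choose new marks in
each iteration. The ruling sets of~\cite{AGLP} let us do so without coins.

\begin{lemma}\label{lem:ruling}
After Line~\ref{line:bfs}, given any forest $F$ in $G$, the nodes can deterministically choose a marking with $d(F)=O(k\log n)$ and
$q(F)\le n/k$, in $O(k\log n)$ rounds and with $O(n\log n)$ messages.
\end{lemma}

\begin{proof}
Using $B$, the nodes learn the length $b=O(\log n)$ of the largest identifier, and write all identifiers with $b$ bits. From now on all
distances and floods are in $F$. Initially every node is alive. In step $j=1,\dots,b$, the live nodes whose $j$-th bit is $0$ flood a
signal for $2k$ rounds, each node relaying it at most once. Every live node whose $j$-th bit is $1$ and that receives the signal dies.
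A node that dies in step $j$ is within distance $2k$ of a node that is alive after step $j$. So in the end every node is within distance
$2kb$ of a survivor. Any two survivors differ in some bit, and are therefore more than $2k$ apart.

The survivors now flood their identifiers for $2kb$ rounds. A survivor adopts its own identifier. Every other node adopts and relays only
the first one it hears, breaking ties arbitrarily; this is the identifier of a nearest survivor. Mark the edges of $F$ whose endpoints
adopted different identifiers. The nodes that adopted a given identifier form a subtree of radius at most $2kb$, and these subtrees are the
pieces. So $d(F)\le4kb$.

A fragment with $t$ pieces has $t-1$ marked edges. If $t\ge2$, then each of its pieces has more than $k$ nodes, since it contains the first
$k+1$ nodes of the path from its survivor to another one. So $q(F)\le n/k$. Finally, each of the $b+1$ floods sends $O(n)$ messages, and
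together they last $4kb$ rounds.
\end{proof}

\begin{theorem}\label{thm:det}
In the setting of Theorem~\ref{thm:main}, the MST can be computed deterministically in $O((D+\sqrt n)\log^2 n)$ rounds with
$O(m\log n+n\log^2 n)$ messages.
\end{theorem}

\begin{proof}
Delete Line~\ref{line:mark} of Algorithm~\ref{alg:main}, and begin each iteration by choosing a fresh marking with Lemma~\ref{lem:ruling}.
The proof of Lemma~\ref{lem:boruvka} is unchanged. By Lemmas~\ref{lem:frag} and~\ref{lem:ruling} and by~\eqref{eq:k}, each of the
$\lceil\log n\rceil$ iterations takes $O(k\log n)$ rounds and $O(m+n\log n)$ messages. The setup is deterministic and fits within the stated
bounds.
\end{proof}

\section{Conclusions}

Bor\r{u}vka's algorithm, with its merging rule unchanged, can be implemented in the synchronous CONGEST $KT_0$ model with time and message
complexity that are both optimal up to polylogarithmic factors. Long fragments do no harm once a few of their edges are handed to the root of a
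BFS tree, and those edges can be chosen before anything is known about the MST. The price is a logarithmic factor in time compared
with~\cite{Elkin}, which comes from the longest unmarked path. It would be interesting to remove this factor with an equally short argument.

\end{document}
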